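# The Worst-Case Strength of Valid Inequalities for the Stochastic Uncapacitated Lot-Sizing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much can be gained, in uncapacitated lot-sizing on a scenario tree, from cuts that couple $k$ scenarios once all $(\ell,S)$ inequalities have been added. We work in the space of production and set-up variables. We show that a valid inequality with nonnegative coefficients on at most $k$ scenarios can then be violated by at most a fraction $(1-1/k)^k$ of its right-hand side, whatever the tree and the number of periods. For suitable demands, a $(\mathcal Q,S_{\mathcal Q})$ inequality of Guan, Ahmed and Nemhauser with $|\mathcal Q|=k$ attains this fraction. Hence, over nonnegative demands and nonnegative linear objectives in these variables, the worst-case integrality gap of the $(\ell,S)$ relaxation on any given tree with $k$ scenarios is exactly $1/(1-(1-1/k)^k)$. The case $k=1$ is the convex hull theorem of Barany, Van Roy and Wolsey. We also find, node by node, how much extra production is needed to reach the convex hull when set-ups are scaled by a given factor.

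**Key words.** Stochastic Lot-Sizing – Strength of Valid Inequalities – Integrality Gap – Scenario Decomposition

---

## 1. Introduction

When demands and costs are known, the single-item uncapacitated lot-sizing problem needs only one family of cuts. Barany, Van Roy and Wolsey [2] showed that its convex hull is obtained by adding the $(\ell,S)$ inequalities to the natural formulation.

When the data evolve on a scenario tree, these inequalities can still be written along each scenario, but they no longer suffice. Guan, Ahmed and Nemhauser [10] introduced the $(\mathcal Q,S_{\mathcal Q})$ inequalities, which couple $|\mathcal Q|$ scenarios, and separated them in order of increasing $|\mathcal Q|$. In their experiments most of the gap disappears with $|\mathcal Q|=1$, and most of the remainder with $|\mathcal Q|=2$. Guan, Ahmed, Miller and Nemhauser [9] proved that the $(\ell,S)$ inequalities give the same bound as the reformulation of Ahmed, King and Parija [1], and that the $(\mathcal Q,S_{\mathcal Q})$ inequalities suffice for two periods. The family was extended by Di Summa and Wolsey [6] and in [11]. Guan and Miller [12] gave polynomial-time algorithms for the single-item problem.

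These results do not say how strong a cut on $k$ scenarios can be, or whether some other family on $k$ scenarios can be stronger than the $(\mathcal Q,S_{\mathcal Q})$ inequalities. The closest worst-case analysis that we know of is due to Dey, Molinaro and Wang [5]. For two-stage covering programs with $k$ scenarios, they show that single-scenario cuts leave a gap of at most $k$, and that this is tight. Summing one solution per scenario gives the same factor $k$ for lot-sizing. Cifuentes, Dey and Xu [4] give multiplicative bounds for strengthened Lagrangian duals of binary packing and covering programs.

In this paper, we show that the exact factor for lot-sizing is
$$
\gamma_k=\frac{1}{1-(1-1/k)^k}.
$$
Thus $\gamma_1=1$, $\gamma_2=4/3$, $\gamma_3=27/19$, and $\gamma_k$ increases to $e/(e-1)$. We measure the strength of an inequality with nonnegative coefficients as Goemans [8] does. Relative to the $(\ell,S)$ relaxation, no such valid inequality on $k$ scenarios has strength above $\gamma_k$ (Theorem 3), and for suitable demands a $(\mathcal Q,S_{\mathcal Q})$ inequality with $|\mathcal Q|=k$ reaches $\gamma_k$ (Theorem 1). The worst-case gap of the relaxation therefore depends on the tree only through its number of leaves (Corollary 1). The upper bounds come from one point on a sharp trade-off curve between production and set-ups (Theorem 4).

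Our gap statements concern nonnegative objectives in the formulation of [10], from which the inventory variables have been eliminated. This elimination drops a constant from the expected cost. We show in Section 5 that no finite ratio holds if the constant is restored.

The upper bound combines a backward recursion for the dual with a family of distributions of cumulative production. The recursion is a tree version of the geometric algorithm of Wagelmans, van Hoesel and Kolen [15]. The distributions are built on geometric grids, as in randomized rounding for lot-sizing [14], and Lemma 3 is a continuous form of augmentation in polymatroids [7]. Constants of the form $\gamma_k$, and geometric examples attaining them, are familiar from randomized rent-or-buy algorithms [13].

## 2. The Stochastic Lot-Sizing Problem and Its $(\ell,S)$ Relaxation

We mostly follow the notation of [10]. The scenario tree has node set $\mathcal V$, with $|\mathcal V|=N$, root $0$ and leaf set $\mathcal L$. Node $i$ has parent $a(i)$ and children $\mathcal C(i)$. The set $\mathcal V(i)$ consists of $i$ and its descendants, and $m_i=|\mathcal L\cap\mathcal V(i)|$. The path from $i$ to $\ell\in\mathcal V(i)$, including both ends, is $\mathcal P(i,\ell)$, and $\mathcal P(\ell)=\mathcal P(0,\ell)$. A *scenario* is a path $\mathcal P(\ell)$ with $\ell\in\mathcal L$.

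The demands $d_i$ are nonnegative. We write
$$
d_{i\ell}=\sum_{j\in\mathcal P(i,\ell)}d_j,\qquad D_\ell=d_{0\ell},\qquad D_{a(0)}=0,\qquad M_i=\max_{\ell\in\mathcal V(i)}d_{i\ell}.
$$
With production $x_i$ and set-up indicator $y_i$ at node $i$, the problem is
$$
\text{(SLS)}:\quad z^*=\min\ \sum_{i\in\mathcal V}(\alpha_ix_i+\beta_iy_i) \tag{1}
$$
$$
\text{s.t.}\quad\sum_{j\in\mathcal P(i)}x_j\ge D_i\qquad i\in\mathcal V, \tag{2}
$$
$$
0\le x_i\le M_iy_i\qquad i\in\mathcal V, \tag{3}
$$
$$
y_i\in\{0,1\}\qquad i\in\mathcal V. \tag{4}
$$
The coefficients $\alpha_i,\beta_i$, denoted $\bar\alpha_i,\bar\beta_i$ in [10], absorb the probabilities and the holding costs. We assume throughout that they are nonnegative. The feasible set is $X_{\rm SLS}$.

The $(\ell,S)$ inequalities are $\sum_{i\in S}x_i+\sum_{i\in\mathcal P(\ell)\setminus S}d_{i\ell}y_i\ge D_\ell$ for $\ell\in\mathcal V$ and $S\subseteq\mathcal P(\ell)$. They are valid [10, Theorem 1], and together they say that
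$$
\sum_{i\in\mathcal P(\ell)}\min\{x_i,\ d_{i\ell}y_i\}\ge D_\ell\qquad \ell\in\mathcal V. \tag{5}
$$
The *$(\ell,S)$ relaxation* $R$ is the set defined by (3), (5) and $0\le y\le 1$. We let $z_R$ be the minimum of (1) over $R$.

**Definition 1.** *An inequality* involves at most $k$ scenarios *if the nodes at which it has a nonzero coefficient are covered by at most $k$ scenarios. The* strength *of a valid inequality with nonnegative coefficients and positive right-hand side is its right-hand side divided by the minimum of its left-hand side over $R$.*

The next proposition shows that, apart from upper bounds, only inequalities with nonnegative coefficients are needed. The *truncation* of a vector $(x,y)\ge0$ is the vector $(x',y')$ given by $y_i'=\min\{y_i,1\}$ and $x_i'=\min\{x_i,M_iy_i'\}$.

**Proposition 1.** *A vector $(x,y)$ satisfies all valid inequalities with nonnegative coefficients if and only if it dominates a point of $\operatorname{conv}(X_{\rm SLS})$. In that case its truncation belongs to $\operatorname{conv}(X_{\rm SLS})$.*

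*Proof.* These inequalities are exactly the valid inequalities of the polyhedron $\operatorname{conv}(X_{\rm SLS})+\mathbb R^{2N}_+$, which gives the first claim. If $(x,y)$ dominates a point of the convex hull, so does its truncation. The affine maps $y_i\leftarrow1$ and $x_i\leftarrow M_iy_i$ send $X_{\rm SLS}$ into itself. Hence, without leaving the convex hull, we can raise each $y_i$ to any value up to $1$, and then each $x_i$ to any value up to $M_iy_i$. □

We also use the following extension property.

(E) If $\mathcal V'$ is a union of scenarios, then any solution of the constraints (2)–(4) indexed by $\mathcal V'$ extends to a point of $X_{\rm SLS}$ on setting $(x_i,y_i)=(M_i,1)$ for $i\notin\mathcal V'$.

Indeed, if $j$ is the first node of $\mathcal P(\ell)$ outside $\mathcal V'$, then production up to $j$ is at least $D_{a(j)}+M_j\ge D_\ell$.

## 3. Strength of the $(\mathcal Q,S_{\mathcal Q})$ Inequalities

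In this section, we construct $(\mathcal Q,S_{\mathcal Q})$ inequalities of strength at least $\gamma_k$. We first recall their definition.

Let $\mathcal Q=\{\ell_1,\dots,\ell_k\}$ be a set of non-root nodes, none an ancestor of another. Put $t_j=D_{\ell_j}$ and $t_0=0$, and suppose that $t_1<\dots<t_k$. Let $\mathcal V_{\mathcal Q}=\bigcup_j\mathcal P(\ell_j)$. Suppose also that, for each $i\in\mathcal V_{\mathcal Q}$, the set $\mathcal Q\cap\mathcal V(i)$ consists of consecutive elements $\ell_j,\dots,\ell_{j'}$, and put $\Delta_{\mathcal Q}(i)=\min\{t_{j'}-t_{j-1},\,d_{i\ell_{j'}}\}$. By [10, Theorem 2], for every $S_{\mathcal Q}\subseteq\mathcal V_{\mathcal Q}$ the inequality
$$
\sum_{i\in S_{\mathcal Q}}x_i+\sum_{i\in\mathcal V_{\mathcal Q}\setminus S_{\mathcal Q}}\Delta_{\mathcal Q}(i)y_i\ge t_k \tag{6}
$$
is valid. It involves at most $k$ scenarios.

**Theorem 1.** *On every tree with at least $k\ge2$ leaves, there are nonnegative demands for which some $(\mathcal Q,S_{\mathcal Q})$ inequality with $|\mathcal Q|=k$ has strength at least $\gamma_k$.*

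*Proof.* Take a node $u$ with $m_u\ge k$, for instance the root, and a number $r\in(0,1)$. Let $\ell_1,\dots,\ell_k$ be leaves in $\mathcal V(u)$, listed in depth-first order. Give $\ell_j$ the demand $t_j=r^{1-j}$, and give all other nodes zero demand. The depth-first order ensures the consecutiveness condition. With $S_{\mathcal Q}=\mathcal V_{\mathcal Q}\setminus\mathcal Q$, inequality (6) becomes
$$
\sum_{i\in\mathcal V_{\mathcal Q}\setminus\mathcal Q}x_i+\sum_{j=1}^k(t_j-t_{j-1})\,y_{\ell_j}\ge t_k. \tag{7}
$$
Its validity is also immediate, since $y_{\ell_j}=1$ whenever $t_j$ exceeds the first sum.

Consider the point with $x_u=y_u=1$, $x_{\ell_j}=t_j-1$, $y_{\ell_j}=1-1/t_j$, and all other entries zero. It satisfies the bounds. It satisfies (5) with equality at each $\ell_j$, and trivially elsewhere. Thus it lies in $R$. At this point,
$$
\sum_{j=1}^k(t_j-t_{j-1})\,y_{\ell_j}=t_k-1-(k-1)(1-r). \tag{8}
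$$
The left-hand side of (7) is therefore $t_k\bigl(1-(k-1)(1-r)r^{k-1}\bigr)$. For $r=1-1/k$ this equals $t_k/\gamma_k$. □

**Example:** Let the root have zero demand and three children with demands $4,6,9$. This is the construction for $k=3$, scaled by $4$. The inequality is
$$
x_0+4y_1+2y_2+3y_3\ge9.
$$
The point $x=(4,0,2,5)$, $y=(1,0,\frac13,\frac59)$ lies in $R$ and gives the left-hand side the value $19/3$. The ratio is $27/19$.

## 4. A Bound for All Valid Inequalities

In this section, we prove the inequality behind all of our upper bounds. We first introduce functions, called profiles, that encode distributions of cumulative production. Next, we single out the profiles that $m$ scenarios can require. We then construct a dual bound and compare it with the integer optimum by means of these profiles.

Fix $\omega\in(0,1)$, and let
$$
\Lambda=\ln(1/\omega),\qquad \kappa_m=m\,(1-\omega^{1/m})=\int_0^\Lambda e^{-u/m}\,du .
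$$
The integral shows that $\kappa_m$ increases with $m$.

### 4.1. Profiles

**Definition 2.** *A* profile *is a nonincreasing, left-continuous function $f:(0,\infty)\to[0,\infty)$ such that*
$$
f(\omega t)=f(t)/\omega\qquad\text{for all }t>0. \tag{9}
$$

For any nonnegative measurable function $f$ satisfying (9), the integral
$$
|f|=\int_{\omega t}^{t}f(u)\,du
$$
does not depend on $t$. Sums, nonnegative multiples, maxima and minima of profiles are profiles. For a profile $f$, the function $tf(t)$ is bounded, and $|f|=0$ only if $f=0$.

We need two examples. The first is $\eta_\tau(t)=\tau/t$, for which $|\eta_\tau|=\Lambda\tau$. The second is the profile $\chi_D$ that equals $1$ on $(\omega D,D]$, where $D>0$. We set $\chi_0=0$. For $D>0$, a profile satisfies $f\ge\chi_D$ if and only if $f(D)\ge1$. In particular, $\chi_D$ is nondecreasing in $D$.

Given a profile $f$, put $\bar f=\min\{f,1\}-\min\{f,\omega\}$. Let $\mu_f$ be the measure on $[0,\infty)$ with total mass $1-\omega$ and tail
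$$
\mu_f([t,\infty))=\bar f(t),\qquad t>0.
$$
If $f\ge\chi_D$, then $\mu_f$ is concentrated on $[D,\infty)$. By (9), $\min\{f(t),\omega\}=\omega\min\{f(\omega t),1\}$, so $\int_0^T\bar f=\int_{\omega T}^T\min\{f,1\}$. Letting $T\to\infty$ gives
$$
\int_0^\infty\bar f(t)\,dt=|f|. \tag{10}
$$
Thus the first moment of $\mu_f$ is linear in $f$, although $\mu_f$ itself is not.

For a bounded nonincreasing function $V$ on $[0,\infty)$, write $V[f]=\int V\,d\mu_f$. If $f\le f'$, then $\bar f\le\bar f'$, and so $V[f]\ge V[f']$.

**Lemma 1.** *Let $V$ be bounded and nonincreasing, and let $\alpha,\beta\ge0$ satisfy*
$$
V(z)\le\beta+\alpha(z'-z)+V(z')\qquad\text{for all }0\le z\le z'. \tag{11}
$$
*Let $f_0\le f_1\le f_2$ be profiles, and let $f=\theta f_1+(1-\theta)f_0$ with $0\le\theta<1$. Then*
$$
V[f]\le\theta V[f_1]+(1-\theta)\bigl(\beta+\alpha(|f_2|-|f_0|)+V[f_2]\bigr).
$$

*Proof.* Put $\varepsilon=1-\theta$. For $c\in\{\omega,1\}$, define
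$$
G_c=\min\Bigl\{c,\ f_0+\frac{\theta}{\varepsilon}(f_1-c)^+\Bigr\}.
$$
This function is nonincreasing and left-continuous, takes values in $[0,c]$, and tends to $0$ at infinity. It is therefore the tail of a measure $\nu_c$ of mass $c$ on $[0,\infty)$.

We have $\min\{f,c\}=\theta\min\{f_1,c\}+\varepsilon G_c$. Indeed, where $f_1\le c$ we have $f_0\le f\le c$ and $G_c=f_0$. Where $f_1>c$, the right-hand side is $\theta c+\min\{\varepsilon c,\,f-\theta c\}$. Subtracting the identity for $c=\omega$ from the one for $c=1$ gives
$$
\bar f=\theta\bar f_1+\varepsilon(G_1-G_\omega),\qquad\text{and hence}\qquad \mu_f=\theta\mu_{f_1}+\varepsilon(\nu_1-\nu_\omega). \tag{12}
$$
The second equality holds because both sides have the same tails and the same total mass.

Since $\bar f\le\bar f_1\le\bar f_2$, (12) implies $G_1\le G_\omega+\bar f_2$. The two sides of this inequality are the tails of the probability measures $\nu_1$ and $\nu_\omega+\mu_{f_2}$. Coupling by quantiles gives random variables $Z\le Z'$ with these laws. By Tonelli's theorem, (10) and (12),
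$$
\mathbb E(Z'-Z)=\int_0^\infty(\bar f_2+G_\omega-G_1)=|f_2|-\frac{|f|-\theta|f_1|}{\varepsilon}=|f_2|-|f_0|.
$$
Taking expectations in (11) yields
$$
\int V\,d\nu_1-\int V\,d\nu_\omega\le\beta+\alpha(|f_2|-|f_0|)+V[f_2].
$$
The lemma now follows from (12). □

### 4.2. Admissible profiles

For $z\ge0$ and $\tau>0$, let
$$
\varphi(z,\tau)=\int_0^z(1-\tau/t)^+\,dt .
$$
This function is nondecreasing in $z$, and $\varphi(cz,c\tau)=c\,\varphi(z,\tau)$ for $c>0$. It equals $z-\tau-\tau\ln(z/\tau)$ for $\tau\le z$, and it is zero otherwise.

For $z>0$, the derivative of $\Lambda\tau+m\varphi(z,\tau)$ in $\tau$ is $\Lambda-m(\ln(z/\tau))^+$. This derivative is nondecreasing and vanishes at $\tau=z\omega^{1/m}$. Hence
$$
\inf_{\tau>0}\{\Lambda\tau+m\varphi(z,\tau)\}=\kappa_mz, \tag{13}
$$
and this also holds for $z=0$.

**Definition 3.** *A profile $f$ is* $(m,z)$-admissible *if $|(f-\eta_\tau)^+|\le m\,\varphi(z,\tau)$ for all $\tau>0$. It is* $(m,z)$-full *if, in addition, $|f|=\kappa_mz$.*

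In the application, $m$ is a number of scenarios and $z$ is a level of cumulative production in the relaxation. Admissibility is preserved when $m$ or $z$ increases.

**Lemma 2.**

(i) *Every $(m,z)$-admissible profile satisfies $|f|\le\kappa_mz$.*

(ii) *The profile $\chi_D$ is $(1,D)$-full, and $\eta_\sigma$ is $(m,z)$-full for $\sigma=\kappa_mz/\Lambda$.*

(iii) *If $f$ is $(m,z)$-admissible and $f'$ is $(m',z)$-admissible, then $\max\{f,f'\}$ is $(m+m',z)$-admissible.*

(iv) *If $f$ is $(m,z)$-full, $f'$ is $(m,z')$-full and $c,c'\ge0$, then $cf+c'f'$ is $(m,cz+c'z')$-full.*

*Proof.* For (i), note that $|f|\le|\eta_\tau|+|(f-\eta_\tau)^+|$ and apply (13).

For (ii), we have $|\chi_D|=(1-\omega)D=\kappa_1D$ and
$$
|(\chi_D-\eta_\tau)^+|=\int_{\omega D}^D(1-\tau/t)^+dt\le\varphi(D,\tau).
$$
Also $|\eta_\sigma|=\kappa_mz$, and $|(\eta_\sigma-\eta_\tau)^+|=(\kappa_mz-\Lambda\tau)^+\le m\varphi(z,\tau)$ by (13).

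Part (iii) follows from $(\max\{f,f'\}-\eta_\tau)^+\le(f-\eta_\tau)^++(f'-\eta_\tau)^+$.

For (iv), homogeneity of $\varphi$ shows that $cf$ is $(m,cz)$-full. It remains to treat $f+f'$, and by (i) we may assume $z,z'>0$. Split $\tau=\tau_1+\tau_2$ in the proportion $z:z'$. Then
$$
|(f+f'-\eta_\tau)^+|\le|(f-\eta_{\tau_1})^+|+|(f'-\eta_{\tau_2})^+|\le m\varphi(z,\tau_1)+m\varphi(z',\tau_2)=m\varphi(z+z',\tau).
$$
Finally, $|f+f'|=\kappa_m(z+z')$. □

**Lemma 3.** *Let $0\le z_1<\dots<z_n$, and let $f_1\le\dots\le f_n$ be profiles such that $f_j$ is $(m,z_j)$-admissible. Then there are profiles $g_1\le\dots\le g_n$ such that $g_j\ge f_j$ and $g_j$ is $(m,z_j)$-full.*

*Proof.* The function $tf_n(t)$ is bounded. So, for a sufficiently large $z_{n+1}>z_n$, Lemma 2(ii) gives an $(m,z_{n+1})$-full profile $g_{n+1}\ge f_n$. We construct $g_n,\dots,g_1$ in this order.

Suppose that $g_{j+1}$ has been constructed, so that $f_j\le g_{j+1}$. For $\sigma\ge0$, let
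$$
b_\sigma=\max\bigl\{f_j,\ \min\{g_{j+1},\eta_\sigma\}\bigr\}.
$$
This is a profile between $f_j$ and $g_{j+1}$, and $|b_\sigma|$ is continuous in $\sigma$. We have $|b_0|=|f_j|\le\kappa_mz_j$, while $|b_\sigma|=\kappa_mz_{j+1}$ for large $\sigma$. Choose $\sigma$ with $|b_\sigma|=\kappa_mz_j$, and set $g_j=b_\sigma$. To check admissibility, we consider two cases.

Case (a): $\tau\ge\sigma$. Then $(g_j-\eta_\tau)^+=(f_j-\eta_\tau)^+$, and the required bound is inherited from $f_j$.

Case (b): $\tau<\sigma$. The profile $g'=(z_j/z_{j+1})\,g_{j+1}$ is $(m,z_j)$-full by Lemma 2(iv). Moreover,
$$
\min\{g_j,\eta_\tau\}\ge\min\{g_{j+1},\eta_\tau\}\ge\min\{g',\eta_\tau\}.
$$
Since $|g_j|=|g'|$, it follows that
$$
|(g_j-\eta_\tau)^+|=|g_j|-|\min\{g_j,\eta_\tau\}|\le|g'|-|\min\{g',\eta_\tau\}|=|(g'-\eta_\tau)^+|\le m\varphi(z_j,\tau).\qquad\square
$$

### 4.3. A dual bound

Let $\mathcal Z=\{0\}\cup\{D_\ell:\ell\in\mathcal V\}$ and $\mathcal Z(D)=\{z\in\mathcal Z:z\ge D\}$. Algorithm 1 assigns to each node $i$ a function $U_i$ on $[D_{a(i)},\infty)$.

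---

**Algorithm 1** Backward recursion for the dual bound

Input: unit costs $c_i\ge0$ and set-up costs $\beta_i\ge0$.

**for** $i\in\mathcal V$, children before parents, with $D=D_{a(i)}$, **do**

- *Step 1.* Let $W_i=\sum_{j\in\mathcal C(i)}U_j$ on $[D_i,\infty)$, with $W_i=0$ at a leaf. Let
$$v_i=\min\{\beta_i+c_i(z-D)+W_i(z):z\in\mathcal Z(D_i)\},$$
and let $q_i$ be a minimizer.
- *Step 2.* If $d_i=0$ and $W_i(D)\le v_i$, set $U_i=W_i$ and $w_i=D$, and skip Step 3.
- *Step 3.* Let $s_i$ be the maximum of $(v_i-W_i(z))/(z-D)$ over $z\in\mathcal Z(D_i)$ with $z>D$, and let $w_i$ be the smallest maximizer. Set $U_i(z)=v_i-s_i(z-D)$ on $[D,w_i]$ and $U_i=W_i$ on $[w_i,\infty)$.

**end for**

---

Whenever Step 3 is executed we have $q_i>D$, so the maximum is over a nonempty set. Indeed, $q_i=D$ would give $d_i=0$ and $v_i=\beta_i+W_i(D)\ge W_i(D)$.

**Lemma 4.** *In Algorithm 1, $w_i\le q_i$ for every $i$. Furthermore, every $(x,y)\ge0$ that satisfies (5) has*
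$$
U_0(0)\le\sum_{i\in\mathcal V}(c_ix_i+\beta_iy_i).
$$

*Proof.* The quotient in Step 3 is at most $c_i+\beta_i/(z-D)$, with equality at $z=q_i$. Hence $w_i\le q_i$ and $s_i\ge0$. In Step 2, $w_i=D\le q_i$.

We show by induction from the leaves that, for each $i$, there are multipliers $\lambda_\ell\ge0$, $\ell\in\mathcal V(i)$, such that $U_i(z)=\sum_{\ell\in\mathcal V(i)}\lambda_\ell(D_\ell-z)^+$ and
$$
\sum_{\ell\in\mathcal V(j)}\lambda_\ell\min\{r,d_{j\ell}\}\le\beta_j+c_jr\qquad\text{for all }j\in\mathcal V(i),\ r\ge0. \tag{14}
$$

Start with the multipliers of the children and $\lambda_i=0$. These represent $W_i$. Thus $W_i$ is affine between consecutive points of $\mathcal Z(D_i)$ and vanishes from the last one onward. Consequently,
$$
v_i-W_i(z)\le\beta_i+c_i(z-D)\qquad\text{for all real }z\ge D_i. \tag{15}
$$
For any multipliers that represent $U_i$, the left-hand side of (14) with $j=i$ equals $U_i(D)-U_i(D+r)$. If Step 2 applies, this is at most $v_i-W_i(D+r)$, and (15) completes the inductive step.

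Suppose that Step 3 applies. The nonincreasing line $v_i-s_i(z-D)$ lies below $W_i$ on $\mathcal Z(D_i)$, and therefore on $[D_i,\infty)$. It touches $W_i$ at $w_i$. Comparing one-sided derivatives at $w_i$ gives
$$
\sum_{\ell:\,D_\ell>w_i}\lambda_\ell\le s_i,\qquad\text{and}\qquad s_i\le\sum_{\ell:\,D_\ell\ge w_i}\lambda_\ell\quad\text{if }w_i>D_i .
$$
Keep the multipliers with $D_\ell>w_i$, set those with $D_\ell<w_i$ to zero, and adjust those with $D_\ell=w_i$ so that the sum of all multipliers is $s_i$. If $w_i>D_i$, this can be done by lowering them. If $w_i=D_i$, give the required amount to $\lambda_i$ and set the others with $D_\ell=w_i$ to zero.

The new multipliers represent $U_i$. None except $\lambda_i$ has increased, so (14) still holds for $j\ne i$. For $j=i$ it reads $v_i-U_i(D+r)\le\beta_i+c_ir$. This holds for $r\ge w_i-D$ by (15). It holds at $r=0$, and by linearity it holds in between. The induction is complete.

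Now take the multipliers of the root. By (5),
$$
U_0(0)=\sum_{\ell\in\mathcal V}\lambda_\ell D_\ell\le\sum_{j\in\mathcal V}\ \sum_{\ell\in\mathcal V(j)}\lambda_\ell\min\{x_j,d_{j\ell}y_j\}.
$$
The inner sum is zero if $y_j=0$. Otherwise it is at most $c_jx_j+\beta_jy_j$, by (14) with $r=x_j/y_j$. □

### 4.4. The main inequality

We can now compare the dual bound with the integer optimum.

**Theorem 2.** *For every $\omega\in(0,1)$, all $\alpha,\beta\ge0$, and every $(x,y)\ge0$ that satisfies (5),*
$$
\sum_{i\in\mathcal V}\bigl(\kappa_{m_i}\alpha_ix_i+\beta_iy_i\bigr)\ge(1-\omega)\,z^*.
$$

*Proof.* For $i\in\mathcal V$ and $z\ge0$, let $V_i(z)$ be the infimum of $\sum_{j\in\mathcal V(i)}(\alpha_j\hat x_j+\beta_j\hat y_j)$ subject to
$$
z+\sum_{j\in\mathcal P(i,\ell)}\hat x_j\ge D_\ell\quad(\ell\in\mathcal V(i)),\qquad \hat x_j\ge0,\quad \hat y_j\in\{0,1\},\quad \hat x_j=0\text{ if }\hat y_j=0 .
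$$
The function $V_i$ is bounded and nonincreasing, and it has three further properties.

First, it satisfies (11) with $\alpha_i$ and $\beta_i$, since $z'-z$ extra units can be produced at node $i$. Second, producing nothing at $i$ gives
$$
V_i(z)\le\sum_{j\in\mathcal C(i)}V_j(z)\qquad\text{for }z\ge D_i. \tag{16}
$$
Third, $V_0(0)=z^*$, because replacing each $\hat x_j$ by $\min\{\hat x_j,M_j\}$ preserves (2). To see this, let $j$ be the first node of $\mathcal P(\ell)$ whose production is reduced. Production up to $j$ is then still at least $D_{a(j)}+M_j\ge D_\ell$.

Run Algorithm 1 with $c_i=\kappa_{m_i}\alpha_i$. We show by induction from the leaves that every node $i$ has profiles $f_{i,z}$, $z\in\mathcal Z(D_{a(i)})$, such that

(a) $f_{i,z}$ is $(m_i,z)$-full, $f_{i,z}\ge\chi_{D_{a(i)}}$, and $f_{i,z}\le f_{i,z'}$ for $z\le z'$;

(b) $V_i[f_{i,z}]\le U_i(z)$.

Fix $i$, assume the claim for its children, and let $D=D_{a(i)}$.

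*Merging the children:* For $z\in\mathcal Z(D_i)$, define
$$
b_z=\max_{j\in\mathcal C(i)}f_{j,z}\quad\text{if }i\notin\mathcal L,\qquad\qquad b_z=\chi_{D_i}\quad\text{if }i\in\mathcal L .
$$
If $D<D_i$, define also $b_D=\chi_D$. These profiles are nondecreasing in $z$, and $b_z\ge\chi_{D_i}$ for $z\ge D_i$. Since $m_i=\sum_{j\in\mathcal C(i)}m_j$ at a non-leaf, parts (ii) and (iii) of Lemma 2 show that each $b_z$ is $(m_i,z)$-admissible.

Lemma 3 now gives $(m_i,z)$-full profiles $g_z\ge b_z$, for $z\in\{D\}\cup\mathcal Z(D_i)$, that are nondecreasing in $z$. For $z\in\mathcal Z(D_i)$, the measure $\mu_{g_z}$ is concentrated on $[D_i,\infty)$. By (16), monotonicity and the induction hypothesis,
$$
V_i[g_z]\le\sum_{j\in\mathcal C(i)}V_j[g_z]\le\sum_{j\in\mathcal C(i)}V_j[f_{j,z}]\le W_i(z)\qquad z\in\mathcal Z(D_i). \tag{17}
$$

*Producing at node $i$:* Let $z\in\mathcal Z(D)$. If $z\ge w_i$, set $f_{i,z}=g_z$. Then (b) is (17). If $z<w_i$, then Step 3 was executed. Write $z=\theta w_i+(1-\theta)D$ with $0\le\theta<1$, and set
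$$
f_{i,z}=\theta g_{w_i}+(1-\theta)g_D .
$$
Property (a) follows from Lemma 2(iv), the monotonicity of $g_z$ in $z$, and $g_D\ge\chi_D$.

Since $w_i\le q_i$, we can apply Lemma 1 to $g_D\le g_{w_i}\le g_{q_i}$. These profiles are full, so $\alpha_i(|g_{q_i}|-|g_D|)=c_i(q_i-D)$. Using (17), we obtain
$$
\begin{aligned}
V_i[f_{i,z}]&\le\theta W_i(w_i)+(1-\theta)\bigl(\beta_i+c_i(q_i-D)+W_i(q_i)\bigr)\\
&=\theta U_i(w_i)+(1-\theta)U_i(D)\\
&=U_i(z).
\end{aligned}
$$
This proves (b) and completes the induction.

*The root:* The profile $f_{0,0}$ is $(m_0,0)$-full, so it is zero. Its measure puts mass $1-\omega$ at the origin. Thus (b) reads $(1-\omega)z^*\le U_0(0)$, and the theorem follows from Lemma 4. □

## 5. Gaps for the Stochastic Lot-Sizing Problem

In this section, we combine Theorems 1 and 2. We first treat cuts on $k$ scenarios and the bounds that they give. Next, we allow different factors for production and set-ups.

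**Theorem 3.** *Let $k\ge1$ and $(x,y)\in R$. Then the truncation of $\gamma_k(x,y)$ satisfies every valid inequality for $X_{\rm SLS}$ that involves at most $k$ scenarios. In particular, every such inequality with nonnegative coefficients and positive right-hand side has strength at most $\gamma_k$.*

*Proof.* Let $\mathcal V'$ be a union of at most $k$ scenarios, and let $X'$ be the feasible set of the instance on the subtree $\mathcal V'$. The bounds $M_i$ of this instance are no larger than the original ones. The restriction of $(x,y)$ to $\mathcal V'$ satisfies its inequalities (5).

Apply Theorem 2 to this instance. If $k\ge2$, take $\omega=(1-1/k)^k$, so that $\kappa_m\le\kappa_k=1$ for $m\le k$. If $k=1$, use $\kappa_1\le1$ and let $\omega\to0$. In both cases, the restriction of $\gamma_k(x,y)$ satisfies every valid inequality for $X'$ with nonnegative coefficients. By Proposition 1, it dominates a point of $\operatorname{conv}(X')$.

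By (E), the vector that equals $\gamma_k(x,y)$ on $\mathcal V'$ and $(M_i,1)$ elsewhere dominates a point of $\operatorname{conv}(X_{\rm SLS})$. Its truncation therefore lies in $\operatorname{conv}(X_{\rm SLS})$. On $\mathcal V'$, this truncation agrees with that of $\gamma_k(x,y)$, which proves the first claim. The second follows because truncation increases no entry. □

For a tree with one leaf, Theorem 3 says that $R=\operatorname{conv}(X_{\rm SLS})$. This is the theorem of [2], which we have not used.

Let $z_k$ be the minimum of (1) subject to all valid inequalities that involve at most $k$ scenarios. These include the inequalities defining $R$ and all $(\mathcal Q,S_{\mathcal Q})$ inequalities with $|\mathcal Q|\le k$. For $k\ge|\mathcal L|$ we have $z_k=z^*$.

**Corollary 1.** *For nonnegative demands and nonnegative coefficients in (1),*
$$
z_k\le\gamma_k\,z_R\quad\text{for all }k\ge1,\qquad\text{and hence}\qquad z^*\le\gamma_{|\mathcal L|}\,z_R .
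$$
*On every tree with at least $k\ge2$ leaves, there are such data with $z^*=z_k=\gamma_kz_R>0$, for which one $(\mathcal Q,S_{\mathcal Q})$ inequality with $|\mathcal Q|=k$ closes the gap.*

*Proof.* The upper bound follows by applying Theorem 3 to an optimal point of $R$. For equality, take the instance of Theorem 1 with $u=0$, and use the left-hand side of (7) as the objective. Producing $t_k$ units at the root is feasible, so (7) gives $z^*=z_k=t_k$. The fractional point of Theorem 1 gives $z_R\le t_k/\gamma_k$. □

For example, all cuts on two scenarios together raise the $(\ell,S)$ bound by at most one third, however large the tree.

The zero demands in the extremal instance are inessential. Replace them by a small $\delta>0$, reduce the demand of each $\ell_j$ so that $D_{\ell_j}$ remains $t_j$, and take $y_{\ell_j}=(t_j-1)/d_{\ell_j}$. The point stays in $R$ and (7) stays valid, so the ratio tends to $\gamma_k$ as $\delta\to0$.

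Corollary 1 also gives the worst case of scenario decomposition [3]. When the nonanticipativity constraints on $x$ and $y$ are dualized, the Lagrangian bound is the minimum of (1) over the points whose restriction to each scenario lies in the convex hull of that scenario's solutions of (2)–(4). By (E), this bound is $z_1$, which equals $z_R$. Its worst-case gap on a tree with $k$ scenarios is therefore $\gamma_k$.

The next theorem shows that Theorem 2 is sharp for every $\omega$.

**Theorem 4.** *Let $\omega\in(0,1)$ and $(x,y)\in R$. Then the truncation of the vector with entries*
$$
\frac{m_i\,(1-\omega^{1/m_i})}{1-\omega}\,x_i,\qquad \frac{1}{1-\omega}\,y_i\qquad(i\in\mathcal V)
$$
*belongs to $\operatorname{conv}(X_{\rm SLS})$. For every tree, every $\omega$ and every node $u$ with $m_u\ge2$, this fails for suitable demands if the factor of $x_u$ is lowered, even if the factors of all other $x_i$ are raised arbitrarily.*

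*Proof.* The first claim follows from Theorem 2 and Proposition 1.

For the second, use the construction of Theorem 1 at node $u$, with $k=m_u$ and $r=\omega^{1/k}$. Then $\omega t_k=r$. Suppose that $(\hat x,\hat y)\in\operatorname{conv}(X_{\rm SLS})$ satisfies $\hat y\le y/(1-\omega)$, and that $\hat x_i=0$ whenever $x_i=0$. By (7) and (8),
$$
\hat x_u\ge t_k-\frac{t_k-1-(k-1)(1-r)}{1-\omega}=\frac{k(1-r)}{1-\omega}=\frac{\kappa_k}{1-\omega}\,x_u .\qquad\square
$$

The number of scenarios can also be replaced by the number of demand levels.

**Proposition 2.** *If the cumulative demands $D_\ell$ take $n\ge1$ distinct positive values, then Theorem 2 holds with $n$ in place of every $m_i$. In particular, $z^*\le\gamma_nz_R$.*

*Proof.* For each positive $D\in\mathcal Z$, the profile $\chi_D/D$ is $(1,1)$-full. By Lemmas 2(iii) and 3, some $(n,1)$-full profile $g$ dominates all of these. Repeat the proof of Theorem 2 with $c_i=\kappa_n\alpha_i$, taking $g_z=zg$ at every node. These profiles are $(n,z)$-full and nondecreasing in $z$, and $g_z\ge\chi_D$ whenever $D\in\mathcal Z$ and $D\le z$. The production step returns $f_{i,z}=zg$, so (17) holds again at the parent. The last claim follows by choosing $\omega$ as in Theorem 3. □

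We end this section with two limitations. First, with node probabilities $p_i$ and holding costs $h_i$, the expected total cost is (1) minus the constant $\sum_ip_ih_iD_i$. The difference $z^*-z_R$ does not depend on this constant. On a tree with $k$ scenarios it is at most $(1-1/k)^kz^*$, with $z^*$ as defined in (1). The ratio of expected total costs, however, is unbounded.

To see this, let the root have zero demand and two equally likely children with demands $1$ and $1+\varepsilon$. Give the first child holding cost $2/\varepsilon$ and the second set-up cost $2$, and let all other costs be zero. An integer solution either sets up at the second child or holds at least $\varepsilon$ units at the first, so it costs at least $1$. The point of $R$ with $x_0=y_0=1$, $x_1=y_1=0$, $x_2=\varepsilon$ and $y_2=\varepsilon/(1+\varepsilon)$ costs less than $\varepsilon$.

Second, our results compare families of cuts by their worst-case strength relative to $R$. They do not determine the worst-case gap that remains after all $(\mathcal Q,S_{\mathcal Q})$ inequalities have been added.

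## 6. Computation of the $(\ell,S)$ Bound

Algorithm 1 also computes $z_R$, without separation or linear programming.

**Proposition 3.** *With $c=\alpha$, Algorithm 1 gives $U_0(0)=z_R$ in $\mathcal O(N^2)$ arithmetic operations.*

*Proof.* Storing each function by its values on $\mathcal Z$ gives the operation count, and Lemma 4 gives $U_0(0)\le z_R$.

For the reverse inequality, we show by induction that, for every node $i$ and real $z\ge D=D_{a(i)}$, there is a vector $(x,y)$ on $\mathcal V(i)$ of cost at most $U_i(z)$ that satisfies (3), $0\le y\le1$ and
$$
z+\sum_{j\in\mathcal P(i,\ell)}\min\{x_j,d_{j\ell}y_j\}\ge D_\ell\qquad\ell\in\mathcal V(i). \tag{18}
$$

If $z\ge w_i$, take $x_i=y_i=0$ and the children's vectors for $z$.

If $z=D<w_i$, take $y_i=1$, $x_i=\min\{q_i-D,M_i\}$ and the children's vectors for $q_i$. The cost is at most $v_i=U_i(D)$. Condition (18) holds because $D+\min\{x_i,d_{i\ell}\}=\min\{q_i,D_\ell\}$.

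If $D<z<w_i$, take the corresponding convex combination of the vectors for $D$ and $w_i$. This suffices because $U_i$ is affine on $[D,w_i]$ and the left-hand side of (18) is concave in $(z,x,y)$.

For $i=0$ and $z=0$, we obtain a point of $R$ of cost at most $U_0(0)$. □

**Example (continued):** Take the objective $x_0+4y_1+2y_2+3y_3$, so that $z^*=9$. The three leaves receive the multipliers $1,\frac13,\frac13$, and
$$
W_0(z)=(4-z)^++\tfrac13(6-z)^++\tfrac13(9-z)^+ .
$$
At the root, $q_0=w_0=4$, $v_0=19/3$ and $s_0=1$, so the first multiplier is lowered to $\frac13$. Hence $z_R=(4+6+9)/3=19/3=z^*/\gamma_3$.
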